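# Lower Bounds for Likelihood Maximisation in Possibly Non-Invertible SVARMA Models

Claude

*Autonomous unpublished manuscript*

## Abstract

For structural vector autoregressive moving average (SVARMA) models of dimension $n$ and MA order $q$, the Wiener–Hopf parametrisation of Funovits (2020) replaces up to $2^{nq}$ optimisations by one optimisation in each of $nq+1$ regimes. We show that an exponential cost reappears inside a single regime. Shock densities are taken as known up to scale.

Firstly, take any non-Gaussian densities with finite fourth moments and bounded second and third logarithmic derivatives. For every $n$ and every even $q$, there is an open set of correctly specified MA models, with zeros near the unit circle, whose asymptotic log-likelihood has at least $2^{nq/2}$ local maxima. If four divides $q$, the true regime can contain $(2^{q/2}/\sqrt q)^n$ or more of them.

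Secondly, take any non-Gaussian density satisfying a Lipschitz and a tail condition. For worst-case data, it is NP-hard to maximise the approximate log-likelihood up to a constant error per observation, even over a compact, well-conditioned part of one univariate regime. The gap exponential time hypothesis rules out time $2^{o(q)}$, whereas $2^{O(q)}$ likelihood evaluations suffice on that set.

**Keywords:** Non-invertibility, Wiener–Hopf factorisation, non-Gaussianity, local maxima, hardness of approximation

**JEL classification:** C32, C61, C63

## 1 Introduction

Impulse responses depend on which MA zeros lie inside the unit circle, and second moments do not reveal this. Independent non-Gaussian shocks do, but the best configuration of zeros must then be found. Gouriéroux, Monfort and Renne (2019) and Velasco (2020) go through the up to $2^{nq}$ configurations generated by Blaschke matrices. Funovits (2020) instead uses the Wiener–Hopf factorisation (WHF) to divide the generic MA polynomials into $nq+1$ regimes and runs local optimisers in each. This article asks whether that parametrisation, or any improvement of it, can remove the exponential cost in general. We give two lower bounds.

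To illustrate the first, consider the seasonal model $y_t=\varepsilon_t+\theta\varepsilon_{t-q}$ with $q$ even and logistic shocks. Its zeros can be mirrored in $2^{q/2}$ ways which keep the coefficients real. Theorem 1 shows that the asymptotic log-likelihood has a local maximum next to every one of them as soon as $0<1-\theta\le c/\log^2q$. The same holds for every sufficiently regular non-Gaussian density, however far from Gaussian, and there are $n$-dimensional examples with $2^{nq/2}$ local maxima. Already for $q=4$, the correct regime can contain $2^n$ of them.

Many local maxima do not exclude a clever global algorithm. Theorem 2 addresses all algorithms. For every fixed non-Gaussian density under mild conditions, including the Laplace and Student densities, there is a $\gamma>0$ such that it is NP-hard to come within $\gamma T$ of the maximal log-likelihood of $T$ arbitrary observations. This holds for $n=1$, a given regime, and MA polynomials whose modulus lies between $1/2$ and $2$ on the unit circle. Under a standard complexity hypothesis, exhaustive search is optimal up to the constant in the exponent.

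We next discuss two related lines of work. The first concerns multimodality. The Gaussian asymptotic likelihood of a correctly specified invertible univariate ARMA model has a unique local maximum (Åström and Söderström, 1974). For non-causal autoregressions, Bec, Nielsen and Saïdi (2020) document bimodality of the Student likelihood and its connection with roots near unity, and Kindop (2021) reports that the number of modes grows with the order. Cubadda et al. (2023) and Hecq and Velasquez-Gaviria (2023) respond to such modes with global search heuristics. Spurious optima are also known in blind equalisation (Ding et al., 1991). Thus the idea that mirrored roots attract optimisers is not new. To our knowledge, a proved exponential count within one regime, for every density in a general class, is new.

The second line concerns complexity. The closest result we know is that of Huang and Xu (2022), who encode a partition problem in the root choices of Fourier phase retrieval. Their argument relies on exponentially fine accuracy and does not concern a likelihood. We obtain a constant error by writing a cut problem into the phase of the filter. For this we borrow two ideas: higher order spectra measure sums of phases (Lii and Rosenblatt, 1982), and linearity can be tested locally (Blum, Luby and Rubinfeld, 1993; Bellare et al., 1996).

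Section 2 introduces the model, Section 3 treats local maxima, and Section 4 treats complexity.

We write $z$ for both a complex variable and the lag operator, and $\mathrm i=\sqrt{-1}$. The average of $F$ over the unit circle is $\int F$, and $\|F\|_2$, $\|F\|_\infty$ are the norms there. A filter is a Laurent series $w(z)=\sum_jw_jz^j$ with real, absolutely summable coefficients. The letters $c,C$ denote positive constants which may change from line to line.

## 2 Model

Consider $a(z)y_t=b(z)\varepsilon_t$, where $a(z)$ is stable and $a(0)=I_n$. The shocks are i.i.d. over time and have independent components with fixed densities $e^{-\rho_i}$. The static transmission matrix and the scales are absorbed into $b(z)$. Let $\mathcal P$ be the open set of real $n\times n$ polynomial matrices of degree at most $q$ without determinantal zeros on the unit circle.

### 2.1 Regimes

Each $b\in\mathcal P$ has a WHF $b(z)=p(z)\,\mathrm{diag}(z^{\kappa_1},\dots,z^{\kappa_n})f(z)$. Here $p$ has no zeros or poles in $|z|\le1$, and $f$ has none in $|z|\ge1$, including infinity. Regime $(\kappa,k)$ consists of those $b$ with $k$ partial indices equal to $\kappa+1$ and the others equal to $\kappa$. Regimes are open (Gohberg and Krein, 1960). A diagonal $b$ each of whose diagonal entries has $\kappa$ zeros inside the circle belongs to regime $(\kappa,0)$.

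### 2.2 Log-Likelihood Function

With $w=b^{-1}a$ expanded on the unit circle, the standardised approximate log-likelihood is

$$
L_T(w)=-\frac1T\sum_{t=1}^T\sum_{i=1}^n\rho_i\Big(\Big[\sum_{s=1}^Tw_{t-s}y_s\Big]_i\Big)+\int\log|\det w|. \tag{1}
$$

By Jensen's formula, this is the criterion of Funovits (2020, Section 4.1) with the shape parameters of the densities held fixed. Since $b$ is continuous in its WHF parameters, a local maximum in $b$ which lies in a regime is also a local maximum in those parameters.

## 3 Local Maxima in Correctly Specified Models

In this section $a(z)=I_n$ and the data satisfy $y_t=b^{\mathrm{true}}(z)\varepsilon_t$. The asymptotic log-likelihood is

$$
L(b)=-\sum_i\mathbb E\rho_i\big([b(z)^{-1}y_t]_i\big)-\int\log|\det b|.
$$

**Assumption 1.** Each density $e^{-\rho_i}$ is non-Gaussian and has mean zero, variance one and a finite fourth moment. Moreover, $\rho_i\in C^3$, and $\rho_i''$ and $\rho_i'''$ are bounded.

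Examples are the standardised logistic density and standardised Student densities with more than four degrees of freedom. Under this assumption $L$ is $C^2$ on $\mathcal P$. Dropping the index $i$, integration by parts gives $\mathbb E\rho'(\varepsilon)=0$, $\mathbb E\varepsilon\rho'(\varepsilon)=1$ and

$$
J:=\mathbb E\rho''(\varepsilon)=\mathbb E\rho'(\varepsilon)^2>1,\qquad
S:=\mathbb E[\varepsilon^2\rho''(\varepsilon)+\varepsilon\rho'(\varepsilon)]=\mathrm{Var}(\varepsilon\rho'(\varepsilon))>0 .
$$

The first inequality is Cauchy–Schwarz, which is strict by non-Gaussianity. Put $J_*=\min_iJ_i$. Constants in this section depend only on the set of densities, and not otherwise on $n$ or $q$.

### 3.1 Construction

Let $q$ be even and $D=nq$. For $i=1,\dots,n$, put

$$
\Omega_i=\{\omega:\ \omega^{q/2}=e^{\pm\mathrm i(2i-1)\pi/(2n)}\}.
$$

These sets are disjoint and closed under conjugation, and each has $q$ non-real elements. Their union $\Omega$ consists of the $D$ equally spaced solutions of $\omega^D=-1$. For $0<\delta\le1/10$, define

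$$
\ell_{\omega,u}(z)=(1+\delta u)-(1-\delta u)\bar\omega z,\qquad \tau=\sqrt{D\delta},\qquad\eta=\tau\log(1/\delta).
$$

We take $\eta$ to be sufficiently small. In particular, $\tau\le\eta\le1$ and $D\le1/\delta$.

The zero of $\ell_{\omega,u}$ lies inside the unit circle exactly when $\mathrm{Re}\,u<0$, and $|\ell_{\omega,1}|=|\ell_{\omega,-1}|$ on the circle. A *pattern* is an $x\in\{\pm1\}^\Omega$ with $x_{\bar\omega}=x_\omega$. The $2^{D/2}$ matrices

$$
b^x=\mathrm{diag}\Big(\prod_{\omega\in\Omega_i}\ell_{\omega,x_\omega}\Big)_{i\le n}
$$

are therefore mirrored versions of one another. We fix any pattern $x^0$ and set $b^{\mathrm{true}}=b^{x^0}$.

Let $\mathcal D_x$ be the compact set of diagonal matrices with entries

$$
b_i=\nu_i^{-1}\prod_{\omega\in\Omega_i}\ell_{\omega,u_\omega},\qquad u_{\bar\omega}=\bar u_\omega,\quad|u_\omega-x_\omega|\le\tfrac12,\quad|\nu_i-1|\le\tau .
$$

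The zeros lie in disjoint discs of radius $O(\delta)$ around the points $\omega$. Hence $(\nu,u)$ are local coordinates on the diagonal polynomial matrices, and the sets $\mathcal D_x$ are disjoint.

For $b\in\mathcal D_x$, the residual filter $H=b^{-1}b^{\mathrm{true}}$ is diagonal, with

$$
H_i=\nu_i\prod_{\omega\in\Omega_i}R_{\omega,u_\omega},\qquad
R_{\omega,u}=\frac{s_\omega+\delta x^0_\omega}{s_\omega+\delta u},\qquad s_\omega(z)=\frac{\omega-z}{\omega+z}.
$$

On the circle $s_\omega$ is purely imaginary and $|s_\omega|\ge|z-\omega|/2$. With $m_\omega(z)=\delta/(\delta+|z-\omega|)$, it follows that

$$
\frac{\delta}{|s_\omega+\delta u_\omega|}\le Cm_\omega,\qquad|R_{\omega,u_\omega}^{\pm1}-1|\le Cm_\omega .
$$

Equal spacing gives $\sum_\omega m_\omega\le\max_\omega m_\omega+CD\delta\log D\le\max_\omega m_\omega+C\eta\tau$. We also have

$$
\int m_\omega\le C\delta\log(1/\delta),\qquad\int m_\omega^2\le C\delta,\qquad\sum_{\omega'\ne\omega}\int m_\omega m_{\omega'}\le C\eta^2\delta . \tag{2}
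$$

The last bound follows from the first and from $m_\omega m_{\omega'}\le2\delta(m_\omega+m_{\omega'})/|\omega-\omega'|$.

Since $\sum_\omega m_\omega\le C$, any product of distinct factors $R_{\omega,u_\omega}$ differs from one by at most $C$ times the sum of the corresponding $m_\omega$. Consequently,

$$
c\le|H_i|\le C,\qquad\|H_i-1\|_2\le C\tau,\qquad\int H_i=\nu_i+O(\eta\tau). \tag{3}
$$

### 3.2 Local Behaviour of the Log-Likelihood

For a scalar filter $H$, put $X=\sum_jH_j\varepsilon_{-j}$ and $\Gamma_H(z)=\sum_j\mathbb E[\rho'(X)\varepsilon_{-j}]z^j$. The derivative of $\mathbb E\rho(X)$ in the direction of a filter $G$ is $\int\overline{\Gamma_H}\,G$.

**Lemma 1.** If $H=1+h$ with $\|h\|_2\le1$, then

$$
|\mathbb E\rho''(X)-J|\le C\|h\|_2,\qquad\|\Gamma_H-1-Jh\|_\infty\le C\|h\|_2(1+\|h\|_\infty),
$$

$$
|\mathbb E[X\rho'(X)]-1-Sh_0|\le C\|h\|_2^2 .
$$

*Proof.* The variable $\xi=X-\varepsilon_0$ satisfies $\mathbb E\xi^2=\|h\|_2^2$ and $\mathbb E\xi^4\le C\|h\|_2^4$. The first claim follows because $\rho'''$ is bounded.

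For $j\ne0$, expand $\rho'$ around $X-h_j\varepsilon_{-j}$, which is independent of $\varepsilon_{-j}$. This gives

$$
\mathbb E[\rho'(X)\varepsilon_{-j}]=h_j\mathbb E\rho''(X)+O(h_j^2).
$$

The coefficient at $j=0$ is $1+O(\|h\|_2)$. Summing over $j$ and using the first claim proves the second.

Finally, $\phi(x)=x\rho'(x)$ satisfies $|\phi''(x)|\le C(1+|x|)$. Thus $\mathbb E\phi(X)=1+\mathbb E[\phi'(\varepsilon_0)\xi]+O(\|h\|_2^2)$, and the middle term equals $Sh_0$. ∎

The next lemma shows that the zeros interact only weakly. For $u$ within distance $1/2$ of $x\in\{\pm1\}$, and $\omega\in\Omega_i$, define

$$
\Phi_\omega(u)=(J_i-1)(1-xx^0_\omega)+\frac{J_i|u-x|^2}{2|\mathrm{Re}\,u|}.
$$

**Lemma 2.** Suppose that $b,b'\in\bigcup_x\mathcal D_x$ differ only in that $(u_\omega,u_{\bar\omega})$ equals $(u,\bar u)$ in $b$ and $(u',\bar u')$ in $b'$. Then

$$
L(b)-L(b')=2\delta\,[\Phi_\omega(u')-\Phi_\omega(u)+O(\eta)].
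$$

*Proof.* Only one diagonal entry of the residual filter changes, say from $H$ to $H'$. By (2), $\int|H'-H|\le C\delta\log(1/\delta)$. Integrate the second bound of Lemma 1 along the segment from $H$ to $H'$, using (3). We obtain

$$
L(b)-L(b')=Q(H')-Q(H)+O(\eta\delta),
$$

where

$$
Q(H)=\int\big[P(H)-\log|H|\big],\qquad P(\zeta)=\mathrm{Re}(\zeta-1)+\tfrac J2|\zeta-1|^2 .
$$

The functional $Q$ also makes sense for complex coefficients, so we may change the two conjugate factors in turn. Suppose $R=R_{\omega,u}$ is replaced by $R'=R_{\omega,u'}$, and let $G$ be the product of $\nu_i$ and the other factors. Then

$$
|P(GR')-P(GR)-P(R')+P(R)|\le C|G-1||R'-R|\le C\Big(\tau+\sum_{\omega'\ne\omega}m_{\omega'}\Big)m_\omega .
$$

By (2), $Q(GR')-Q(GR)=Q(R')-Q(R)+O(\eta\delta)$.

It remains to calculate $Q(R)$. Let $x$ be the sign of $\mathrm{Re}\,u$ and let $v=|\mathrm{Re}\,u|$. Since $s_\omega(0)=1$ and $s_\omega(\infty)=-1$, the mean value property gives $\int(s_\omega+\delta u)^{-1}=(x+\delta u)^{-1}$. Taking real parts yields

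$$
\int|s_\omega+\delta u|^{-2}=\frac{1+O(\delta)}{\delta v}. \tag{4}
$$

Jensen's formula gives $\int\log|\ell_{\omega,u}|=\log|1+x\delta u|=\delta v+O(\delta^2)$. Therefore

$$
Q(R)=\delta\Big[(xx^0_\omega-v)+\frac{J|x^0_\omega-u|^2}{2v}+(v-1)\Big]+O(\delta^2)=\delta\Phi_\omega(u)+O(\delta^2).
$$

The conjugate factor contributes the same amount. ∎

**Lemma 3.** At every $b\in\mathcal D_x$, the gradient of $L$ with respect to the off-diagonal coefficients vanishes, and the corresponding Hessian is negative definite.

*Proof.* Let $E$ be a real polynomial matrix of degree at most $q$ with zero diagonal, and put $V=b^{-1}E$. The residual filter at $b+tE$ is $(I-tV+t^2V^2-\cdots)H$. Since the shock components are independent and centred, and $\mathrm{tr}\,V=0$, the term of order $t$ in $-L(b+tE)$ vanishes. The coefficient of $t^2$ is the sum over $i<j$ of

$$
\tfrac12\mathbb E\rho_i''(X_i)\,\|V_{ij}H_j\|_2^2+\tfrac12\mathbb E\rho_j''(X_j)\,\|V_{ji}H_i\|_2^2+\int M_{ij}V_{ij}V_{ji}. \tag{5}
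$$

Here $X_i$ is the $i$-th residual at $b$, and $M_{ij}=\overline{\Gamma_{H_i}}H_i+\overline{\Gamma_{H_j}}H_j-1$. By Lemma 1 and (3), $|M_{ij}|\le C$ and $\int M_{ij}=1+O(\eta)$.

Put $e_\omega=\sqrt\delta/(s_\omega+\delta u_\omega)$. The constant $1$ and the $e_\omega$ with $\omega\in\Omega_i$ form a basis of the polynomials of degree at most $q$ divided by $b_i$. We may thus write

$$
V_{ij}=\alpha_0+\sum_{\omega\in\Omega_i}\alpha_\omega e_\omega,\qquad V_{ji}=\beta_0+\sum_{\omega\in\Omega_j}\beta_\omega e_\omega,
$$

where $\alpha_0,\beta_0$ are real by conjugation symmetry. From (2) and (4),

$$
\int|e_\omega|^2\ge\tfrac12,\qquad\sum_{\omega'\ne\omega}\int|e_\omega e_{\omega'}|\le C\eta^2,\qquad\sum_\omega\Big(\int|e_\omega|\Big)^2\le C\eta^2 .
$$

Hence all products of two different basis functions together contribute at most $C\eta(|\alpha|^2+|\beta|^2)$ to (5) in absolute value. As $\Omega_i$ and $\Omega_j$ are disjoint, (5) is at least

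$$
\tfrac12J_i\alpha_0^2+\tfrac12J_j\beta_0^2+\alpha_0\beta_0+c\sum_{\Omega_i}|\alpha_\omega|^2+c\sum_{\Omega_j}|\beta_\omega|^2-C\eta(|\alpha|^2+|\beta|^2).
$$

This form is positive definite for small $\eta$, because $J_*>1$. ∎

### 3.3 The Number of Local Maxima

**Theorem 1.** Under Assumption 1, there is an $\eta_0>0$, depending only on the set of densities, with the following property. Let $q$ be even, $0<\delta\le1/10$ and $nq\,\delta\log^2(1/\delta)\le\eta_0^2$, and let $b^{\mathrm{true}}=b^{x^0}$ for any pattern $x^0$. Then the $2^{nq/2}$ matrices $b^x$ have disjoint compact neighbourhoods $\mathcal N_x\subset\mathcal P$ such that:

1. $\max_{\mathcal N_x}L>\max_{\partial\mathcal N_x}L$. In particular, every $\mathcal N_x$ contains a local maximum of $L$. Matrices from different neighbourhoods are not related by signed permutations.
2. $L(b^{\mathrm{true}})-\max_{\mathcal N_x}L\ge(J_*-1)\,\delta\,\#\{\omega:x_\omega\ne x^0_\omega\}$.
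3. For each even $\kappa\in[0,q]$, regime $(\kappa,0)$ contains at least $\binom{q/2}{\kappa/2}^n$ of the neighbourhoods.
4. For every true parameter in an open neighbourhood of $b^{x^0}$ in $\mathcal P$, the inequality in part 1 persists, and $\max_{\mathcal N_x}L<\max_{\mathcal N_{x^0}}L$ for $x\ne x^0$. With probability tending to one as $T\to\infty$, both statements also hold for $b\mapsto L_T(b^{-1})$.

*Proof.* Consider a maximiser of $L$ on $\mathcal D_x$. By Lemma 1 and (3),

$$
-\nu_i\,\partial L/\partial\nu_i=\mathbb E[X_i\rho_i'(X_i)]-1=S_i(\nu_i-1)+O(\eta\tau),
$$

so $|\nu_i-1|=\tau$ is impossible. If $|u_\omega-x_\omega|=1/2$, then $\Phi_\omega(u_\omega)-\Phi_\omega(x_\omega)\ge1/12$. By Lemma 2, moving this pair to $x_\omega$ would increase $L$. All maximisers therefore lie in the relative interior of $\mathcal D_x$.

By Lemma 3 and compactness, there is an $r>0$ such that $L(b+E)<L(b)$ whenever $b\in\mathcal D_x$ and $E$ is off-diagonal with $0<\|E\|\le r$. Let $\mathcal N_x$ consist of these $b+E$ together with $\mathcal D_x$. For small $r$, matrices in different $\mathcal N_x$ have different determinantal zeros. This proves part 1.

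For part 2, start from a maximiser in $\mathcal D_x$ and move each pair with $x_\omega\ne x^0_\omega$ to $x^0_\omega$. By Lemma 2, each move increases $L$ by at least $2\delta[2(J_*-1)-C\eta]\ge2\delta(J_*-1)$. The final diagonal matrix has likelihood at most $L(b^{\mathrm{true}})$. This is the usual minimum entropy argument (Donoho, 1981). Writing $\mathrm{ent}$ for differential entropy, the Gibbs, entropy power and Jensen inequalities give

$$
\mathbb E\rho_i(X_i)\ge\mathrm{ent}(X_i)\ge\mathrm{ent}(\varepsilon_i)+\log\|H_i\|_2\ge\mathbb E\rho_i(\varepsilon_i)+\int\log|H_i| .
$$

For part 3, count the patterns with $\kappa/2$ negative pairs in every $\Omega_i$. Their sets $\mathcal D_x$ lie in the open regime $(\kappa,0)$, and so do the $\mathcal N_x$ for small $r$.

Part 4 concerns finitely many strict inequalities, and $L$ is jointly continuous in $b$ and $b^{\mathrm{true}}$. It remains to check that $L_T(b^{-1})\to L(b)$ uniformly in probability on compact sets. There the coefficients of $b^{-1}$ decay at a uniform geometric rate. Since $|\rho_i'(x)|\le C(1+|x|)$, the supremum of the truncation error in (1) has expectation $O(1/T)$. The untruncated summands are stationary, ergodic, continuous in $b$ and have an integrable envelope, so the uniform ergodic theorem applies. ∎

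### 3.4 Further Remarks

*Remark 1.* One may take $\delta=c/(nq\log^2(nq))$. For $n=1$ and $x^0\equiv1$, the true polynomial is proportional to $1+\theta z^q$ with $\theta=((1-\delta)/(1+\delta))^q$, which is the introductory example. If four divides $q$ and $\kappa=q/2$, the count in part 3 is at least $(2^{q/2}/\sqrt q)^n$, and $x^0$ may be chosen in that regime.

*Remark 2.* The total $2^{nq/2}$ refers to $\mathcal P$ and equals the number of ways to mirror conjugate pairs of zeros. Unbalanced patterns can have non-generic partial indices, which is why part 3 counts only balanced ones.

## 4 Complexity of Maximum Likelihood Estimation

We now take $n=1$ and regard the observations as the input of an algorithm. The density is fixed.

**Assumption 2.** The density $e^{-\rho}$ is non-Gaussian, and

$$
|\rho(x)-\rho(x')|\le C(1+|x|+|x'|)|x-x'|,\qquad\rho(x)\ge2\log(1+|x|)-C .
$$

This covers the Laplace density, Student densities with at least one degree of freedom, and non-Gaussian finite mixtures of Gaussian densities. Adding a constant to $\rho$ only shifts (1), so we assume $\rho\ge0$.

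### 4.1 Parameter Space and Optimisation Problem

For even $q$, let $\mathcal B_q$ be the set of real polynomials of degree at most $q$ which have exactly $q/2$ zeros inside the unit circle and satisfy $b(1)>0$ and $1/2\le|b|\le2$ on the circle. This is a compact subset of one regime.

We allow an algorithm to answer with a filter from the much larger class

$$
\mathcal W_K=\Big\{w:\ \sum_j(1+|j|)|w_j|\le K,\quad|w|\ge1/K\text{ on the unit circle}\Big\}.
$$

If $\deg b\le q$ and $1/4\le|b|\le4$, Bernstein's inequality bounds the second derivative of $1/b$ on the circle by $Cq^2$. By Parseval and Cauchy–Schwarz, $1/b\in\mathcal W_{C_0q^2}$ for an absolute constant $C_0$. Fix any polynomial $K=K(q)\ge C_0q^2$.

**Problem $\mathrm{ML}(\gamma,\bar y)$.** Given an even $q$ and rational $y_1,\dots,y_T\in[-\bar y,\bar y]$ with $T\ge q$, find polynomials $a,b$ with rational coefficients such that $w=a/b\in\mathcal W_K$ and

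$$
L_T(w)\ge\max_{b'\in\mathcal B_q}L_T(1/b')-\gamma .
$$

The answer may use other orders and another regime. This freedom only strengthens a lower bound.

For a multigraph $G$, let $\mathrm{mc}(G)$ be the largest fraction of edges crossing a cut. The *gap exponential time hypothesis* (Gap-ETH; Dinur, 2016; Manurangsi and Raghavendra, 2017) concerns 3-CNF formulae with $m$ clauses. It states that, for some positive constant, no $2^{o(m)}$-time algorithm distinguishes satisfiable formulae from those in which every assignment violates at least that fraction of the clauses. The PCP theorem (Arora et al., 1998) states that this task is NP-hard for some positive constant. We use the following known consequence; see Papadimitriou and Yannakakis (1991).

**Proposition 1.** There is a rational $\epsilon_0\in(0,1)$ such that distinguishing $\mathrm{mc}(G)\ge8/9$ from $\mathrm{mc}(G)\le8/9-\epsilon_0$ is NP-hard and, under Gap-ETH, impossible in time $2^{o(N)}$ for multigraphs with $N/2$ edges.

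We recall the reduction to show that its size is linear. Replace each clause $l_1\vee l_2\vee l_3$ by the not-all-equal constraints $(l_1,l_2,t)$ and $(\neg t,l_3,o)$, with a new variable $t$ for each clause and one common variable $o$. Represent each constraint by a triangle on its literals. For each occurrence of a literal, add two edges to its negation. Some optimal cut separates all literals from their negations, and it cuts 16 of the 18 edges of a satisfied clause and 14 of a violated one.

### 4.2 Controlling Gain and Phase

Below, $\alpha,\alpha_0,\alpha_1,\dots$ are independent and uniform on $[0,2\pi]$ unless stated otherwise. Single sinusoids will force the gain of a good filter to be close to one at most frequencies.

**Lemma 4.** For each $\epsilon\in(0,1)$ there are rationals $\pi_1\in(0,4/5]$ and $A>0$, and a constant $c_\epsilon>0$, such that

$$
\Psi(s)=\pi_1\mathbb E\rho(As\cos\alpha)-\log s,\qquad s>0,
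$$

attains its minimum $\Psi_*$ at some $s_*\in(1-\epsilon,1+\epsilon)$, and $\Psi(s)\ge\Psi_*+c_\epsilon$ whenever $|s-1|\ge\epsilon$.

*Proof.* The function $\psi(t)=\mathbb E\rho(e^t\cos\alpha)$ is continuous and at least $\max(0,2t-C)$. For $g\in[5/4,7/4]$, the functions $\psi(t)-gt$ therefore tend to infinity as $|t|\to\infty$, uniformly in $g$. Their sets of minimisers $M_g$ lie in one bounded interval.

Adding the two minimality inequalities shows that $\max M_g\le\min M_{g'}$ for $g<g'$. Hence some rational $g$ has $\mathrm{diam}\,M_g<\epsilon/4$. Take $\pi_1=1/g$ and a rational $A$ with $|\log A-t|<\epsilon/2$ on $M_g$. All minimisers of $\Psi$ then lie in $(1-\epsilon,1+\epsilon)$, and $\Psi\to\infty$ at both ends of its domain. ∎

Non-Gaussianity makes the likelihood sensitive to a sum of phases.

**Lemma 5.** There are an integer $d\ge4$ and positive rationals $r_0,r$ such that $U=r_0\cos\alpha_0+r\sum_{l=1}^d\cos\alpha_l$ satisfies

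$$
\Lambda:=\mathbb E[\rho(U)\cos(\alpha_1+\dots+\alpha_d)]\ne0 .
$$

*Proof.* Let $Z$ be standard normal and $\tilde\rho(x)=\mathbb E\rho(x+Z)$. The numbers $\tilde\rho^{(d)}(0)$ are, up to normalisation, the Hermite coefficients of $\rho$. If they vanished for all $d\ge4$, then $\rho$ would be a polynomial. Its growth is at most quadratic, so the density would be Gaussian. Fix $d\ge4$ with $\tilde\rho^{(d)}(0)\ne0$.

Since $U$ is even in each $\alpha_l$, we may replace $\cos(\alpha_1+\dots+\alpha_d)$ by $\prod_{l=1}^d\cos\alpha_l$. Average $\Lambda$ over $r_0$ with density $r_0e^{-r_0^2/2}$, which makes $r_0\cos\alpha_0$ standard normal. The result is

$$
\mathbb E\Big[\tilde\rho\Big(r\sum_{l=1}^d\cos\alpha_l\Big)\prod_{l=1}^d\cos\alpha_l\Big]=\tilde\rho^{(d)}(0)(r/2)^d+O(r^{d+1}).
$$

Thus $\Lambda$ is not identically zero. By continuity, it is non-zero at a rational point. ∎

### 4.3 Encoding a Graph in the Phase

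Let $G$ have $N/2$ edges, and let $\beta\in(0,1/2]$ be rational. Label the $N$ ends of edges by $1,3,\dots,2N-1$. Let $\mathbb G$ be the group of even residues modulo $4N$, and put $\Delta=\pi/(2N)$.

We define a random sign $W$ and random frequencies $\lambda_1,\dots,\lambda_d$. Draw $v$ uniformly from $[0,1/(4d)]$ and, independently, perform one of two tests.

* **Linearity test**, with probability $1-\beta$. Draw $a_1,\dots,a_d\in\mathbb G$ uniformly subject to having sum zero. Put $W=1$, $\lambda_l=\Delta(a_l+v)$ for $l<d$, and $\lambda_d=\Delta(a_d-(d-1)v)$.

* **Cut test**, with probability $\beta$. Draw an edge uniformly, and draw one of its two ends twice, independently and uniformly. Put $W=1$ if the same end was drawn twice, and $W=-1$ otherwise. For each draw, independently choose a uniform label among all ends at that vertex, giving $a_1,a_2$. Draw $a_3,\dots,a_d\in\mathbb G$ uniformly subject to $\sum_{l=1}^da_l\equiv0$ modulo $4N$. Put $\lambda_l=\Delta(a_l-(d-2)v/2)$ for $l\le2$ and $\lambda_l=\Delta(a_l+v)$ for $l\ge3$.

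In both tests, $\sum_l\lambda_l\in2\pi\mathbb Z$. Since $d\ge4$, each $a_l$ is uniform on $\mathbb G$ or on the $N$ labels. The offsets have modulus at most $1/4$ and are uniform on intervals of length at least $1/(4d)$. Hence each $\lambda_l$ has density at most $16d$ relative to the uniform distribution on the circle.

For a continuous $2\pi$-periodic function $u$ of modulus one, put

$$
\mathrm{val}(u)=\mathbb E\Big[W\,\mathrm{Re}\prod_{l=1}^du(\lambda_l)\Big],\qquad v_G=1-\beta+\beta\,\mathrm{mc}(G).
$$

**Lemma 6.** Every such $u$ satisfies $\mathrm{val}(u)\le v_G+\beta^2d^2$. Moreover, $\mathrm{val}(e^{\mathrm i\varphi})=v_G$ for some real, odd, $2\pi$-periodic, $4N$-Lipschitz function $\varphi$.

*Proof.* Condition on $v$. On $\mathbb G$, put $g(a)=u(\Delta(a+v))$ and $g'(a)=u(\Delta(a-(d-1)v))$. Expand both in the characters $e^{\mathrm ij\Delta a}$, $0\le j<2N$. By Parseval and Cauchy–Schwarz, the linearity test has value

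$$
\mathrm{Re}\sum_j\hat g_j^{\,d-1}\hat g'_j\le\max_j|\hat g_j|=:1-\xi^2/2,\qquad \xi\ge0 .
$$

For a maximising $j$ and a suitable real $\vartheta$, the root mean square distance between $g$ and $e^{\mathrm i(\vartheta+j\Delta a)}$ is $\xi$.

In the cut test, replace $g(a_l)$ by $e^{\mathrm i(\vartheta+j\Delta a_l)}$ for $l\ge3$. This changes the value by at most $d\xi$. The product then becomes $\zeta_{a_1}\zeta_{a_2}$, where

$$
\zeta_a=e^{\mathrm i((d-2)\vartheta/2-j\Delta a)}\,u\big(\Delta(a-(d-2)v/2)\big).
$$

Let $\mu_i$ be the mean of $\zeta_a$ over the labels at vertex $i$, so that $|\mu_i|\le1$. The modified value is the average over the edges $\{i,i'\}$ of

$$
\tfrac14\mathrm{Re}\big[(\mu_i-\mu_{i'})^2\big]\le\tfrac14(\mathrm{Re}\,\mu_i-\mathrm{Re}\,\mu_{i'})^2 .
$$

The average of the right-hand side is convex in the variables $\mathrm{Re}\,\mu_i\in[-1,1]$. It is largest at a vector of signs, and hence at most $\mathrm{mc}(G)$. The conditional value of the two tests together is thus at most $v_G-\xi^2/4+\beta d\xi\le v_G+\beta^2d^2$.

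For the second claim, fix a maximum cut. On the interval $\Delta[a-\frac14,a+\frac14]$, set $\varphi=0$ if $a$ is even. If $a$ is a label, set $\varphi=0$ or $\varphi=\pi$ according to the side of its vertex. Interpolate linearly on the rest of $[0,\pi]$, and extend oddly and periodically. ∎

### 4.4 Construction of the Observations

The constants are chosen in the following order, and none depends on $G$.

1. Take $d,r_0,r,\Lambda$ from Lemma 5 and put $B=r_0+dr$. Choose an integer $C_1$ which bounds both $\rho$ and $B$ times its Lipschitz constant on $[-2B,2B]$.
2. Put $\beta=\epsilon_0/(4d^2)$, and choose a positive rational $\epsilon\le\min\{1/4,\ |\Lambda|\beta\epsilon_0/(24C_1)\}$.
3. Take $\pi_1,A,c_\epsilon$ from Lemma 4, and choose a positive rational $\pi_2\le\min\{1/5,\ c_\epsilon/(16d^2C_1)\}$.
4. Put $\gamma=\pi_2C_1\epsilon$ and $\bar y=A+B+1$.

Define a random signal $(Y_t)_{t\in\mathbb Z}$ as follows. With probability $\pi_1$, it is $A\cos(\lambda t+\alpha)$ with independent uniform $\lambda$ and $\alpha$. With probability $\pi_2$, it is

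$$
r_0\cos(\lambda_1t+\alpha_0)+r\sum_{l=1}^d\cos(\lambda_lt+\alpha_l). \tag{6}
$$

Here $(W,\lambda_1,\dots,\lambda_d)$ comes from Section 4.3. Given these, the phases have joint density $1-\mathrm{sgn}(\Lambda)W\cos(\alpha_1+\dots+\alpha_d)$ relative to the uniform distribution. With the remaining probability, $Y$ is zero.

Since $\sum_l\lambda_l\in2\pi\mathbb Z$, the signal is strictly stationary. Therefore

$$
F(w)=-\mathbb E\rho\big(w(z)Y_t\big)+\int\log|w|
$$

does not depend on $t$, and is unchanged when $w$ is multiplied by a power of $z$. Write $u_w(\lambda)=w(e^{-\mathrm i\lambda})/|w(e^{-\mathrm i\lambda})|$ and

$$
F_0=-\Psi_*-\pi_2\mathbb E\rho(U)-(1-\pi_1-\pi_2)\rho(0).
$$

**Lemma 7.** Every filter without zeros on the unit circle satisfies

$$
F(w)\le F_0+\pi_2|\Lambda|\,\mathrm{val}(u_w)+\gamma . \tag{7}
$$

There is an integer $C_2$, independent of $G$, such that for $q=2C_2N$ some $b\in\mathcal B_q$ satisfies

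$$
F(1/b)\ge F_0+\pi_2|\Lambda|\,v_G-2\gamma . \tag{8}
$$

*Proof.* The single sinusoids and the logarithmic term together contribute $-\int\Psi(|w|)$ to $F(w)$.

In (6), the filter multiplies each amplitude by its gain and adds $\arg u_w$ to each phase. If all gains are replaced by one, a change of variables in the phases shows that the expected value of $\rho$ is

$$
\mathbb E\rho(U)-|\Lambda|\,\mathrm{val}(u_w). \tag{9}
$$

Here we used that $\mathbb E[\rho(U)\sin(\alpha_1+\dots+\alpha_d)]=0$ under uniform phases.

Let $\mu$ be the normalised measure of the set where $||w|-1|\ge\epsilon$. If no $\lambda_l$ lies in this set, replacing the gains changes $\rho$ by at most $C_1\epsilon$. The complementary event has probability at most $16d^2\mu$. On it, the actual value of $\rho$ is non-negative and the modified value is at most $C_1$. Thus

$$
F(w)\le F_0-c_\epsilon\mu+\pi_2\big(|\Lambda|\,\mathrm{val}(u_w)+C_1\epsilon+16d^2C_1\mu\big),
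$$

and the choice of $\pi_2$ gives (7).

For (8), let $w_*$ have frequency response $s_*e^{\mathrm i\varphi}$, with $\varphi$ from Lemma 6. By (9), $F(w_*)\ge F_0+\pi_2|\Lambda|v_G-\gamma$.

Jackson's theorem approximates an $M$-Lipschitz periodic function uniformly within $CM/m$ by a trigonometric polynomial of degree $m$. It provides a Laurent polynomial $g$ with powers between $-q/2$ and $q/2$ such that $\|g-1/w_*\|_\infty\le C/C_2$. Its coefficients can be taken real because $\varphi$ is odd. For large $C_2$, the function $g$ has winding number zero, $g(1)>0$ and $1/2\le|g|\le2$. Hence $b=z^{q/2}g\in\mathcal B_q$.

On filters with $1/2\le|w|\le2$, the functional $F$ is Lipschitz in the uniform norm, with a constant independent of $G$. So $F(1/b)=F(1/g)\ge F(w_*)-\gamma$ for large $C_2$. ∎

**Lemma 8.** In time polynomial in $N$ and $K$, one can compute rational $y_1,\dots,y_T\in[-\bar y,\bar y]$ with $T\ge K$ such that $\sup_{\mathcal W_K}|L_T-F|\le\gamma$.

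*Proof.* The logarithmic terms of $L_T$ and $F$ agree. All filtered values are bounded by $CK$. On this range $\rho$ is bounded by $CK^2$ and is $CK$-Lipschitz. Choose a block length $P=\lceil C_3K^2\rceil$, with $C_3$ a large constant.

The signal is determined by one of polynomially many discrete outcomes, with explicit rational probabilities, and by at most $d+2$ real parameters with an explicit Lipschitz density on a box. For $1\le t\le P$, the value $w(z)Y_t$ is Lipschitz in these parameters with constant $C\sum_j|w_j|(1+|t-j|)\le CKP$.

Discretise the parameters on a grid of inverse polynomial mesh, and round the resulting probabilities to multiples of $1/R$, with $R$ polynomially large. This gives a list of signals $Y^1,\dots,Y^R$ such that

$$
\Big|\frac1R\sum_{i=1}^R\rho\big(w(z)Y^i_t\big)-\mathbb E\rho\big(w(z)Y_t\big)\Big|\le\gamma/3\qquad(w\in\mathcal W_K,\ 1\le t\le P).
$$

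Concatenate the blocks $(Y^i_1,\dots,Y^i_P)$, so that $T=RP$. At position $t$ of block $i$, the residual in (1) differs from $w(z)Y^i_t$ by at most

$$
C\sum_{|j|\ge\min(t,\,P+1-t)}|w_j| .
$$

These errors sum to at most $CK$ over a block, so they change $L_T$ by at most $CK^2/P\le\gamma/3$. Rounding the observations to precision $c/K^2$ costs at most another $\gamma/3$. ∎

### 4.5 Lower and Upper Bound

**Theorem 2.** Under Assumption 2, there are constants $\gamma,\bar y>0$ such that the following holds for every polynomial $K(q)\ge C_0q^2$.

1. Problem $\mathrm{ML}(\gamma,\bar y)$ is NP-hard.
2. Under Gap-ETH, it cannot be solved in time $2^{o(q)}$ times a polynomial in the input length.
3. If $\rho$ can be evaluated to any given accuracy in polynomial time, then $\mathrm{ML}(\gamma',\bar y)$ can be solved, for each fixed $\gamma'>0$, in time $2^{O(q)}$ times a polynomial in the input length.

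*Proof.* Given $G$, take $q=2C_2N$ and the observations of Lemma 8. Let $w$ solve the problem, and let $b$ satisfy (8). Then $F(w)\ge F(1/b)-3\gamma$. Combining this with (7), (8) and Lemma 6 gives

$$
v_G-\frac{6\gamma}{\pi_2|\Lambda|}\le\mathrm{val}(u_w)\le v_G+\beta^2d^2 .
$$

By the choice of constants, $|\mathrm{val}(u_w)-v_G|\le\beta\epsilon_0/4$.

The function $u_w$ is $2K^2$-Lipschitz. We can therefore compute $\mathrm{val}(u_w)$ within $\beta\epsilon_0/8$ in polynomial time, by summing over the discrete outcomes and using a Riemann sum in $v$. This determines $\mathrm{mc}(G)$ within $3\epsilon_0/8$ and decides the problem in Proposition 1. Since $q=O(N)$ and the input has polynomial length, parts 1 and 2 follow.

For part 3, Parseval's identity and Assumption 2 give

$$
|L_T(1/b)-L_T(1/b')|\le C\|b-b'\|_\infty
$$

whenever $|b|$ and $|b'|$ lie in $[1/4,4]$, with $C$ independent of $q$ and $T$. Choose $8q$ rational points of the unit circle such that every point of the circle is within arc distance $1/(2q)$ of one of them. By Bernstein's inequality, the uniform norm of a polynomial of degree at most $q$ is at most twice its maximal modulus on these points.

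Cover the disc of radius two by squares of a small constant side length. There are $2^{O(q)}$ ways of assigning a square to each point. For each assignment, use linear programming to find a real polynomial of degree at most $q$ with values in those squares, if one exists. Retain the polynomials satisfying $1/4\le|b|\le4$. Every member of $\mathcal B_q$ is uniformly close to a retained polynomial. Evaluating $L_T$ on all of them to a small constant accuracy and returning the best one solves the problem. ∎

### 4.6 Further Remarks

*Remark 3.* The difficulty of these instances lies in the phase. The phases in (6) are pairwise independent, so the spectral density of $Y$ is constant up to a relative error $O(\pi_2)$. A constant filter therefore maximises the Gaussian version of $F$ up to $O(\pi_2^2)$, whereas $\gamma$ is proportional to $\pi_2$.

*Remark 4.* The two theorems have different scope. Theorem 1 concerns data from the model, but obstructs only local search. Theorem 2 concerns all algorithms, but its data are not generated by the model. Neither excludes a fast consistent initial estimator under correct specification, and neither contradicts the asymptotic theory of Funovits (2020).

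## 5 Conclusion and Future Research

The WHF fixes how many MA zeros lie inside the unit circle, but leaves open which ones. For every collection of densities satisfying Assumption 1, this remaining choice can produce exponentially many local maxima in the correct regime of a correctly specified model. For every density satisfying Assumption 2, no parametrisation yields a polynomial-time method which nearly maximises the likelihood on all data sets, unless P = NP.

Two questions remain open. One is whether both bounds persist when the shape parameters of the densities are estimated. The other is whether, under a fixed density, correctly specified models can have exponentially many local maxima in one regime when all zeros stay a fixed distance from the unit circle.
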